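\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\TT{\mathbb{T}}
\def\Ecal{\mathcal E}
\def\Mcal{\mathcal M}
\def\Ncal{\mathcal N}
\def\Rcal{\mathcal R}
\def\Vcal{\mathcal V}
\def\bI{\mathbf I}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Cut}{Cut}

\begin{document}
\title{On Linear Separation of Touching Manifolds in Self-Supervised Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data augmentation is known to reduce the gap that class manifolds need in order to be linearly separated by a learned representation. This paper asks what augmentation achieves when there is no gap. Suppose that the manifolds are $C^\beta$ and that a fraction $O(t^\alpha)$ of each class lies within distance $t$ of another class, and put $\gamma=\alpha\beta$. We determine, up to logarithmic factors, the minimax error of the best linear probe on an $S$-dimensional representation learned from $n$ unlabeled samples, for $S$ up to a power of $n$. For $\gamma\ge1$ it is $(Sn^{\gamma-1})^{-1/(p-1)}+n^{-\gamma/p}$. Here $p$ is the dimension of the manifolds in unsupervised learning, and the dimension of their augmentation invariant factor in self-supervised learning. For $\gamma<1$, the error at fixed $S$ does not tend to zero, with or without augmentation. When $\beta=1$, a minimum cut attains the fixed-dimension rate in polynomial time. The spectral method on the same graph can fail completely: on a pair of tangent manifolds, augmentation invariant manifold learning is no better than guessing, although the graph Laplacian without augmentation succeeds.
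\end{abstract}

\newpage
\section{Introduction}

\subsection{Self-Supervised Learning without a Gap}
A self-supervised representation is usually judged by the accuracy of a linear classifier trained on top of it. Wang (2023) gave a geometric account of why data augmentation helps in this test. In that model each class is a $d$-dimensional product manifold, and augmentation resamples one factor while fixing the other, which has dimension $d_s$. The graph Laplacian separates the classes when their distance $\delta(\Mcal)$ is much larger than $(\log n/n)^{1/d}$. Augmentation invariant manifold learning (AIML; Wang, 2022) needs only $\delta(\Mcal)\gg(\log n/n)^{1/d_s}$. Both rates are matched by lower bounds for testing one manifold against two.

A single ambiguous image makes $\delta(\Mcal)=0$, and these results then give no information. This leads to the question of the paper. \emph{When the classes may touch, how small can the error of a linear probe be made, and what does augmentation contribute?}

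Intersecting manifolds have been studied in clustering and semi-supervised learning (Goldberg et al., 2009; Arias-Castro et al., 2017; Garc\'ia Trillos et al., 2023). The most recent results assume that the manifolds meet at a positive angle. In that setting Bungert and Slep\v{c}ev (2025) show that graph Laplacians decouple intersections of codimension at least two. Chen and Li (2026) improve the rates of spectral convergence and give minimax rates for eigenpairs. Singh et al.\ (2008) relate the value of unlabeled data to the size of a gap or overlap, and HaoChen et al.\ (2021) bound the linear probing error through the expansion of a population augmentation graph. None of these works gives the minimax error of a learned representation. We obtain it with no condition on the angle or shape of the contact.

\subsection{Touching Manifolds and Unsupervised Learning}
We replace the gap by the condition
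$$
\PP(X\text{ is within distance }t\text{ of another class})\lesssim t^\alpha .
$$
Conditions of this type are familiar as geometric noise conditions (Steinwart and Scovel, 2007) and as probabilistic Lipschitzness (Urner et al., 2011).

The following heuristic explains the answer. The samples are about $h=n^{-1/d}$ apart, so they locate a $C^\beta$ manifold to within $h^\beta$ (Aamari and Levrard, 2019). The classes are therefore unresolved on a set of mass $h^\gamma$, where $\gamma=\alpha\beta$. One might expect $h^\gamma$ to be the error. However, the unresolved set can form a closed wall of thickness $h$ and area $h^{\gamma-1}$. Inside the wall the two sheets are clearly visible, but the data do not say which inner sheet continues which outer one. The error is then the largest volume that the wall can enclose,
$$
\left(h^{\gamma-1}\right)^{d/(d-1)}=n^{-(\gamma-1)/(d-1)} .
$$
A representation of dimension $S$ can leave about $S$ such decisions to the downstream classifier. Dividing the wall among $S$ rooms reduces the enclosed volume to $(Sn^{\gamma-1})^{-1/(d-1)}$. We prove that this isoperimetric calculation gives the minimax rate.

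\subsection{Data Augmentation Improves the Rate but Not the Threshold}
Augmented data cross every wall that does not contain whole fibers, so the isoperimetric problem moves to the invariant factor. For fixed $S$, the minimax errors are as follows, up to logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $\gamma\le1$ & $1<\gamma\le d_s$ & $d_s<\gamma<d$\\ \hline
Unsupervised & $1$ & $n^{-(\gamma-1)/(d-1)}$ & $n^{-(\gamma-1)/(d-1)}$\\
Self-supervised & $1$ & $n^{-(\gamma-1)/(d_s-1)}$ & $n^{-\gamma/d_s}$
\end{tabular}
\end{center}
Our lower bounds concern the representation itself and do not pass through a testing problem. Their instances are disjoint, closed, isometrically embedded products with uniform densities. Hence the advantage of self-supervised learning is due to the augmented data, and an unsupervised learner cannot recover it from knowledge of the product structure.

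The choice of algorithm also changes once the manifolds touch. AIML can be inconsistent on an example where the classical graph Laplacian is consistent. Its weights remain useful, since a minimum cut computed from them attains the fixed-dimension rate for $\beta=1$.

\subsection{Impact on Downstream Classifier}
For $\gamma>1$, the rates in the table are attained by representations with one coordinate per class. Logistic regression on these reaches the same rates with $O(\log n)$ labels. The lower bounds apply to the best linear probe, so further labels cannot improve the exponent unless the dimension of the representation grows.

\section{Model and Linear Separation Error}

\subsection{A Multi-Manifold Model with Contact}
Fix closed connected Riemannian manifolds $\Ncal_s$ and $\Ncal_v$ of dimensions $d_s\ge2$ and $d_v\ge1$, and let $d=d_s+d_v$. There are $K\ge2$ classes
$$
\Mcal_k=T_k(\Ncal_s\times\Ncal_v)\subset\RR^D,\qquad \Mcal=\Mcal_1\cup\dots\cup\Mcal_K .
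$$
The class $Y$ equals $k$ with probability $w_k$. Given $Y=k$, we draw $\phi\sim\pi_k^s$ and $\psi\sim\pi_k^v$ independently and set $X=T_k(\phi,\psi)$. The law of $X$ is denoted by $\pi$. An augmented copy of $X$ is $X'=T_k(\phi,\psi')$ with a fresh $\psi'\sim\pi_k^v$. Its support $T_k(\phi,\Ncal_v)$ is the \emph{fiber} of $X$.

\begin{assumption}\label{ap:main}
For an integer $\beta\ge1$ and constants $\alpha>0$ and $\Lambda>1$:
\begin{enumerate}
\item Each $T_k$ has $C^\beta$ norm at most $\Lambda$, and $\|T_k(z)-T_k(z')\|\ge\dist(z,z')/\Lambda$ for all $z,z'$.
\item The weights $w_k$ and the densities $\pi_k^s,\pi_k^v$ take values in $[1/\Lambda,\Lambda]$.
\item $\PP\left(\dist(X,\Mcal_l)\le t\mid Y=k\right)\le\Lambda t^\alpha$ for all $k\ne l$ and $t>0$.
\end{enumerate}
\end{assumption}

The maps need not be isometries. For $\beta\ge2$, the first condition bounds the reach of each manifold from below. If two manifolds meet in codimension $j$ and move apart like the $q$th power of the distance to their intersection, the third condition holds with $\alpha=j/q$. We write $\gamma=\alpha\beta$ throughout. The same product of a margin exponent and a smoothness index governs plug-in classification (Audibert and Tsybakov, 2007).

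\subsection{Linear Separation Error}
Let $\sign t=1$ for $t>0$ and $\sign t=-1$ otherwise. The \emph{linear separation error} of a measurable map $\Theta:\RR^D\to\RR^S$ is
$$
\Ecal(\Theta)=\max_{H:\{1,\dots,K\}\to\{-1,1\}}\ \inf_{v\in\RR^S}\ \PP\left(\sign\big(v^T\Theta(X)\big)\ne H(Y)\right).
$$
It is zero for representations that are linearly separable in the sense of Wang (2023).

An unsupervised method sees independent samples $X_1,\dots,X_n$. A self-supervised method may augment these samples without limit, so it also sees the law of each $X_i'$, and in particular each fiber. The learned map is then applied to a fresh point. We write $\Rcal_{\rm u}(n,S)$ and $\Rcal_{\rm ss}(n,S)$ for
$$
\inf_{\hat\Theta}\ \sup\ \EE\,\Ecal(\hat\Theta),
$$
where the infimum is over methods of the respective kind with values in $\RR^S$, and the supremum is over models satisfying Assumption~\ref{ap:main}. Both are described by
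$$
\Phi_p(n,S)=n^{-\gamma/p}+
\begin{cases}
\left(Sn^{\gamma-1}\right)^{-1/(p-1)},&\gamma\ge1,\\
S^{-\gamma/(p-\gamma)},&\gamma<1.
\end{cases}
$$
Positive constants $c,C$ depend only on $K,D,\alpha,\beta,\Lambda,\Ncal_s,\Ncal_v$, and $n$ is always assumed to exceed such a constant.

\section{Unsupervised Learning}
The upper bound uses interpolation. We choose any $K$ maps that satisfy Assumption~\ref{ap:main}.1, pass through the data, and are densely covered by the data. A new point is projected onto the fitted manifolds. For small $S$, it is represented by the indicator of the manifold on which it lands. For larger $S$, the representation also encodes its position on that manifold. The procedure does not use $\alpha$.

\begin{theorem}\label{thm:upper}
For every $S\ge K$,
$$
\Rcal_{\rm u}(n,S)\le C\,\Phi_d\left(\frac{n}{\log n},\ \max\Big\{1,\frac{S}{\log n}\Big\}\right).
$$
\end{theorem}

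No other method improves on this by more than a power of $\log n$.

\begin{theorem}\label{thm:lower}
Let $\gamma<d$, and let $\Ncal_s,\Ncal_v$ be the unit flat tori. Suppose that $D$ and $\Lambda$ exceed constants depending on $d,K,\alpha,\beta$. Then, for $1\le S\le n^{(d-\gamma)/d}$,
$$
\Rcal_{\rm u}(n,S)\ge c\,(\log n)^{-d}\,\Phi_d(n,S).
$$
If $\gamma<1$, the factor $(\log n)^{-d}$ can be omitted. The bound holds even if the $\Mcal_k$ are required to be disjoint $C^\infty$ isometric embeddings of Riemannian products, carrying uniform distributions.
\end{theorem}

For $\gamma<1$ the minimax error is thus at least $cS^{-\gamma/(d-\gamma)}$, however many unlabeled samples are available. For $\gamma>1$, sample size and dimension can be exchanged through the product $Sn^{\gamma-1}$, until the error reaches the mass $n^{-\gamma/d}$ of the unresolved set.

\section{Learning with Augmented Data}
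With augmentation, we require the fitted maps to reproduce the observed fibers.

\begin{theorem}\label{thm:ssl}
For every $S\ge K$,
$$
\Rcal_{\rm ss}(n,S)\le C\,\Phi_{d_s}\left(\frac{n}{\log n},\ \max\Big\{1,\frac{S}{\log n}\Big\}\right).
$$
If $\gamma,\Ncal_s,\Ncal_v,D,\Lambda$ are as in Theorem~\ref{thm:lower}, then for $1\le S\le n^{(d-\gamma)/d_s}$,
$$
\Rcal_{\rm ss}(n,S)\ge c\,(\log n)^{-d_s}\,\Phi_{d_s}(n,S).
$$
Again the logarithmic factor in the lower bound can be omitted if $\gamma<1$, and the lower bound holds over the smaller class in Theorem~\ref{thm:lower}.
\end{theorem}

The range $d_s<\gamma<d$ has no unsupervised counterpart. In this range the unresolved set is too small to contain all the fibers over one cell of side $n^{-1/d_s}$. No wall can form, and the error is $n^{-\gamma/d_s}$ already for $S=K$.

We do not know how to compute the interpolating maps efficiently. For $\beta=1$ and $S=K$ they are not needed. Consider the AIML weights
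$$
\bar W_{i,j}=\PP\left(\|X_i'-X_j'\|\le r\right),
$$
where the probability is over the augmentation only. Algorithm~\ref{ag:cut} in the Appendix finds a small $K$-way cut in this graph and extends the resulting labels to a function $\hat l$ on $\RR^D$ by a local vote. Its unsupervised version sets $X_i'=X_i$.

\begin{theorem}\label{thm:cut}
Suppose Assumption~\ref{ap:main} holds with $\alpha>1$. Let $p=d_s$ with augmentation and $p=d$ without, and take $r=C_0(\log n/n)^{1/p}$ for a large constant $C_0$. With probability at least $1-n^{-\alpha}$, there is a permutation $\varsigma$ such that the output of Algorithm~\ref{ag:cut} satisfies
$$
\Ecal(\hat\Theta)\le\PP\left(\hat l(X)\ne\varsigma(Y)\right)\le C\left(\frac{\log n}{n}\right)^{\frac{\alpha-1}{p-1}}+C\left(\frac{\log n}{n}\right)^{\frac{\alpha}{p}}.
$$
\end{theorem}

Given the weights, the algorithm solves at most $Kn^K$ maximum flow problems. By Theorems~\ref{thm:lower} and \ref{thm:ssl}, it is minimax optimal up to logarithms for $\beta=1$, $1<\alpha<d$ and fixed $S$.

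\section{Impact on Downstream Linear Classifier}
Algorithm~\ref{ag:cut} returns a representation of the form $\hat\Theta(x)=e_{\hat l(x)}\in\RR^K$, where $e_l$ is the $l$th unit vector. So does interpolation when $S=K$. For such representations the best linear probe is learned quickly.

\begin{theorem}\label{thm:down}
Suppose Assumption~\ref{ap:main} holds and $\PP(\hat l(X)\ne\varsigma(Y))\le\eta\le1/(4\Lambda)$ for a permutation $\varsigma$. Draw $m$ fresh independent copies of $(X,H(Y))$. Run any positive number of gradient descent steps on the average logistic loss with features $e_{\hat l(X)}$, starting at zero with unit step size. With probability at least $1-K\exp(-m/(8\Lambda^2))$, the resulting classifier has misclassification rate at most $\eta$.
\end{theorem}

\section{An Illustration with Tangent Spheres}
Could the cut in Theorem~\ref{thm:cut} be replaced by the eigenvectors that AIML uses? Let $\mathbb S^2\subset\RR^3$ be the unit sphere, and let $\Sigma_\pm\subset\RR^4$ be the unit spheres centered at $\pm e_1$. Take
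$$
\Mcal_\pm=\mathbb S^2\times\Sigma_\pm\subset\RR^7,
$$
with equal weights, uniform distributions and labels $Y=\pm1$. Augmentation resamples the second factor, so $d_s=2$ and $d=5$. For $\psi\in\Sigma_\pm$,
\begin{equation}\label{eq:sphere}
\dist(\psi,\Sigma_\mp)=\sqrt{1+2\|\psi\|^2}-1\in\left[\|\psi\|^2/2,\ \|\psi\|^2\right],
\end{equation}
and Assumption~\ref{ap:main} holds with $\alpha=3/2$ for every $\beta$. Let $L$ and $\bar L$ be the unnormalized graph Laplacians with weights $\bI(\|X_i-X_j\|\le r)$ and $\bar W_{i,j}$. For either matrix, let $\Ecal_S(\cdot)$ be the minimum of $n^{-1}\#\{i:\sign U_i\ne Y_i\}$ over vectors $U$ in the span of its first $S$ eigenvectors.

\begin{theorem}\label{thm:sphere}
In this example, let $r\to0$.
\begin{enumerate}
\item If $r\gg(\log n/n)^{1/d}$, then $\Ecal_2(L)\to0$ in probability.
\item If $r\gg(\log n/n)^{1/d_s}$, then $\Ecal_S(\bar L)\to1/2$ in probability for every fixed $S$.
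\end{enumerate}
\end{theorem}

These are the full ranges of bandwidths considered by Wang (2023). Without augmentation, an eigenvector can drop to zero near the contact set at little cost. An augmentation invariant vector cannot, because every fiber meets that set. On the same example and with the same weights $\bar W_{i,j}$, Algorithm~\ref{ag:cut} has error $O((\log n/n)^{1/2})$.

\section{Concluding Remarks}
When classes touch, the linear separation error is governed by the volume that the unresolved set can enclose. Augmentation lowers the dimension of this isoperimetric problem from $d$ to $d_s$ and leaves the threshold $\gamma=1$ in place.

Our bounds leave a logarithmic gap, and in particular do not decide whether the error at fixed $S$ tends to zero when $\gamma=1$. The lower bounds use an ambient dimension exponential in $d$. For $\beta\ge2$ or growing $S$, the upper bounds are statistical only, and the features used for growing $S$ have very small margins. Efficient and stable methods for those regimes remain to be found.

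\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.} 47.

Alon, N., Frankl, P. and R\"odl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. \emph{FOCS}.

Arias-Castro, E., Lerman, G. and Zhang, T. (2017). Spectral clustering based on local PCA. \emph{J. Mach. Learn. Res.} 18.

Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35.

Blum, A. and Chawla, S. (2001). Learning from labeled and unlabeled data using graph mincuts. \emph{ICML}.

Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7.

Bungert, L. and Slep\v{c}ev, D. (2025). Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458.

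Calder, J. and Garc\'ia Trillos, N. (2022). Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.} 60. Theorem numbers follow arXiv:1910.13476.

Chen, H. and Li, C. (2026). Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892.

Dahlhaus, E., Johnson, D., Papadimitriou, C., Seymour, P. and Yannakakis, M. (1994). The complexity of multiterminal cuts. \emph{SIAM J. Comput.} 23.

Garc\'ia Trillos, N., He, P. and Li, C. (2023). Large sample spectral analysis of graph-based multi-manifold clustering. \emph{J. Mach. Learn. Res.} 24.

Garc\'ia Trillos, N. and Slep\v{c}ev, D. (2016). Continuum limit of total variation on point clouds. \emph{Arch. Ration. Mech. Anal.} 220.

Goldberg, A., Zhu, X., Singh, A., Xu, Z. and Nowak, R. (2009). Multi-manifold semi-supervised learning. \emph{AISTATS}.

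HaoChen, J., Wei, C., Gaidon, A. and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}.

Singh, A., Nowak, R. and Zhu, X. (2008). Unlabeled data: now it helps, now it doesn't. \emph{NIPS}.

Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. \emph{Ann. Statist.} 35.

Urner, R., Shalev-Shwartz, S. and Ben-David, S. (2011). Access to unlabeled data can speed up prediction time. \emph{ICML}.

Wang, S. (2022). Augmentation invariant manifold learning. arXiv:2211.00460.

Wang, S. (2023). On linear separation capacity of self-supervised representation learning. arXiv:2310.19041.
\par}

\begin{appendices}
\section{Algorithm for the Augmentation Invariant Cut}
Minimum cuts between labeled seeds were used for learning by Blum and Chawla (2001), and the relation between graph cuts and perimeter is developed by Garc\'ia Trillos and Slep\v{c}ev (2016). Here the seeds are unlabeled balls. For $f:\{1,\dots,n\}\to\{1,\dots,K\}$, let
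$$
\Cut(f)=\sum_{i<j}\bar W_{i,j}\,\bI(f(i)\ne f(j)).
$$
Dahlhaus et al.\ (1994) show that $K$ maximum flow computations give a cut separating $K$ given terminals whose weight is at most twice the minimum. We apply this with each seed contracted to a terminal. Let $\nu_i$ denote the law of $X_i'$.

\begin{algorithm}[h!]
\caption{Augmentation Invariant Cut}\label{ag:cut}
\begin{algorithmic}[1]
\REQUIRE Samples $X_i$, laws $\nu_i$, bandwidth $r$, seed radius $t_0=(2K\Lambda)^{-1/\alpha}$.
\STATE Form the seeds $V_a=\{i:\|X_i-X_a\|\le t_0\}$, $1\le a\le n$.
\FOR{each $K$-tuple of pairwise disjoint seeds}
\STATE Among labelings equal to $k$ on the $k$th seed for all $k$, find one whose cut is at most twice the minimum.
\ENDFOR
\STATE Let $\hat f$ have the smallest cut among the labelings found.
\ENSURE $\hat l(x)=\arg\max_l\sum_{i:\hat f(i)=l}\nu_i(B(x,r))$ and $\hat\Theta(x)=e_{\hat l(x)}$.
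\end{algorithmic}
\end{algorithm}

\section{Proof}
We treat both settings at once. With augmentation, put $(\Ncal,\Vcal,p)=(\Ncal_s,\Ncal_v,d_s)$. Without it, put $\Ncal=\Ncal_s\times\Ncal_v$ and $p=d$, and let $\Vcal$ be a single point. In both cases the $i$th fiber is $T_{Y_i}(\phi_i,\Vcal)$ with $\phi_i\in\Ncal$, and $p\ge2$.

Fix smooth embeddings $\kappa_1,\dots,\kappa_A:[0,1]^p\to\Ncal$, called charts, such that the open sets $\kappa_a((0,1)^p)$ cover $\Ncal$. Two charts \emph{overlap} if these open sets meet. The overlap then has volume at least $c$, and any two charts are linked by a chain of overlaps. For dyadic $u$, the \emph{cells} of side $u$ in a chart are the images of the half-open dyadic cubes of side $u$. Cells are adjacent if their cubes share a face. A \emph{boundary edge} of a coloring of the cells is an adjacent pair with different colors.

Let $Z(t)$ be the set of points of $\RR^D$ within distance $t$ of at least two of the $\Mcal_k$. For bounded $t$, Assumption~\ref{ap:main} gives
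\begin{equation}\label{eq:vol}
\pi(Z(t))\le Ct^\alpha,\qquad \sup_{x\in\RR^D}\pi(B(x,t))\le Ct^d,\qquad \inf_{x\in\Mcal}\pi(B(x,t))\ge ct^d .
\end{equation}
Take a maximal subset of $Z(t)$ with mutual distances larger than $4t$. The balls of radius $2t$ about its points are disjoint, lie in $Z(3t)$, and have mass at least $ct^d$. So there are at most $Ct^{\alpha-d}$ such points, and for every measure $\nu$,
\begin{equation}\label{eq:transfer}
\sup_x\nu(B(x,4t))\le Ct^d\quad\Longrightarrow\quad\nu(Z(t))\le C't^\alpha .
\end{equation}

\subsection{Three Lemmas}
The first lemma says that, locally, all fibers of an interpolating manifold follow a single sheet.

\begin{lemma}\label{lm:match}
Let $T,T_1',\dots,T_K'$ satisfy Assumption~\ref{ap:main}.1, and let $\Mcal_k'$ be the image of $T_k'$. Suppose $E\subset\Ncal$ is finite and $h$-dense, and each fiber $T(\phi,\Vcal)$ with $\phi\in E$ is contained in some $\Mcal_k'$. Then for every ball $B\subset\Ncal$ of radius $u\ge h$ there is a $k$ such that
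$$
\dist\left(T(\phi,\psi),\Mcal_k'\right)\le Cu^\beta\qquad\text{for all }\phi\in B,\ \psi\in\Vcal .
$$
\end{lemma}

\begin{proof}
For $\beta=1$, use any point of $E\cap B$ and the Lipschitz bound. Let $\beta\ge2$. After enlarging $B$ by a constant factor we may assume $h\le\eta u$, where $\eta$ is a small constant. We may also assume that $u$ is small, since all images are bounded. Use normal coordinates, rescaled so that $B$ is the unit ball $B_1\subset\RR^p$, and let $B_2$ be the ball of radius two.

Let $E_k$ consist of the points of $E\cap B_2$ whose fibers lie in $\Mcal_k'$. For some $k$, the set $U$ of points of $B_1$ within $2\eta$ of $E_k$ fills at least a fraction $1/K$ of $B_1$. The Remez inequality (Brudnyi and Ganzburg, 1973) bounds the supremum of a polynomial on a convex body by a constant times its supremum on a measurable subset. The constant depends only on the degree, the dimension and the ratio of volumes. Thus every polynomial $P$ of degree less than $\beta$ satisfies
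$$
\sup_{B_2}|P|\le C\sup_U|P|\le C\max_{E_k}|P|+C\eta\sup_{B_2}|P| ,
$$
where the last step uses $\sup_{B_2}\|\nabla P\|\le C\sup_{B_2}|P|$. For small $\eta$, we get $\sup_{B_2}|P|\le C\max_{E_k}|P|$.

Now fix $\psi$. The set $T(B_2,\psi)$ has diameter at most $Cu$ and meets $\Mcal_k'$. By Assumption~\ref{ap:main}.1 and the inverse function theorem, in a neighborhood of fixed size about any of its points, $\Mcal_k'$ is a rotated graph $\{(a,f(a))\}$ with $\|f\|_{C^\beta}\le C$. Put $G(a,b)=b-f(a)$. Each coordinate of $G(T(\cdot,\psi))$ vanishes on $E_k$, and on $B_2$ it is within $Cu^\beta$ of its Taylor polynomial of degree $\beta-1$. That polynomial is therefore $O(u^\beta)$ on $E_k$, and hence on $B_2$. So $\|G(T(\cdot,\psi))\|\le Cu^\beta$ on $B_1$, which bounds the distance to $\Mcal_k'$. The index $k$ does not depend on $\psi$.
\end{proof}

The next two lemmas concern the grid $\{1,\dots,N\}^p$ with $N=2^J$, $J\ge1$. The last statement of Lemma~\ref{lm:grid} is the classical isoperimetric inequality for the grid.

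\begin{lemma}\label{lm:grid}
Let $f$ be a coloring of the grid with at most $b$ boundary edges, and let $M\le N$ be a power of two. There is a coloring of the dyadic blocks of side $M$ that has at most $3bM^{1-p}$ boundary edges between blocks and differs from $f$ on at most $3Mb$ cells. Moreover, $f$ is constant outside a set of at most $Cb^{p/(p-1)}$ cells.
\end{lemma}

\begin{proof}
If $b<1$, then $f$ is constant, so assume $b\ge1$. Choose one offset $z\in\{1,\dots,M\}^p$ uniformly, and give each block the color of its cell at offset $z$. If adjacent blocks get different colors, the segment between their chosen cells contains a boundary edge of $f$. These segments share no edges, and a given edge lies on one of them with probability at most $M^{1-p}$. So the expected number of boundary edges between blocks is at most $bM^{1-p}$.

Join each cell $y$ to the chosen cell of its block by changing the coordinates in order. A given edge lies on this path for at most $M^{p+1}$ pairs $(y,z)$. So the expected number of recolored cells is at most $Mb$. By Markov's inequality, some $z$ satisfies both bounds.

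For the last statement, let $M$ be the least power of two with $3bM^{1-p}<1$, so that $M\le Cb^{1/(p-1)}$. If $M\le N$, the block coloring is constant. If $M>N$, the whole grid has fewer than $M^p$ cells.
\end{proof}

Call a dyadic cube of the grid \emph{mixed} if the coloring is not constant on it. The next lemma is a multiscale form of the moment curve embedding of Alon et al.\ (1985).

\begin{lemma}\label{lm:feature}
For each integer $s\ge1$ there is a map $\Psi$ from the grid to $\RR^{2^psJ}$ with the following property. Every $\pm1$ coloring with at most $s$ mixed cubes in each generation equals $\sign(v^T\Psi)$ for some $v$.
\end{lemma}

\begin{proof}
Number the cubes of generation $j$ by distinct reals, and let $t_j(y)$ be the number of the cube containing the cell $y$. The coordinates of $\Psi(y)$ are $t_j(y)^i$ for $1\le j\le J$ and $0\le i<2^ps$. Constant colorings use $i=0$.

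Otherwise the whole grid, which is generation $0$, is mixed. At most $2^ps$ cubes of generation $j$ have a mixed parent. Choose a polynomial $P_j$ of degree less than $2^ps$ whose value at each of these cubes is $0$ if the cube is mixed, and its color if not. For every $y$, the first nonzero term of $P_1(t_1(y)),\dots,P_J(t_J(y))$ is the color of $y$. So $\sum_j\eta^jP_j(t_j(y))$ has the required sign for all $y$ when $\eta>0$ is small enough.
\end{proof}

\subsection{Proof for the Upper Bounds in Theorems~\ref{thm:upper} and \ref{thm:ssl}}

\paragraph{Step 1: the fit} Let $h=2^{-J}$ be within a factor two of $C_0(\log n/n)^{1/p}$. For large $C_0$, a union bound over a net shows that, with probability at least $1-n^{-\gamma}$, each set $\{\phi_i:Y_i=k\}$ is $h$-dense in $\Ncal$. We work on this event, since its complement adds at most $n^{-\gamma}$ to the risk.

Choose maps $\hat T_1,\dots,\hat T_K$ satisfying Assumption~\ref{ap:main}.1 and pairs $(\hat l_i,\hat\phi_i)$ with two properties: the $i$th fiber equals $\hat T_{\hat l_i}(\hat\phi_i,\Vcal)$, and each set $\{\hat\phi_i:\hat l_i=l\}$ is $h$-dense. The truth is one such choice. Any choice will do, and a universally measurable one exists by the Jankov--von Neumann selection theorem.

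For $x\in\RR^D$, let $\hat T_{\hat l(x)}(\hat\phi(x),\hat\psi(x))$ be a nearest point to $x$ on the fitted manifolds. By Lemma~\ref{lm:match} with $T=T_k$ and $T'_l=\hat T_l$, this point is within $Ch^\beta$ of $x$ whenever $x\in\Mcal$.

\paragraph{Step 2: the true classes have a short boundary on the fit} Let $u\in[h,1]$ be dyadic. Apply Lemma~\ref{lm:match} with the true and fitted maps exchanged. For each $l$, each chart $a$ and each cell $Q$ of side $u$, it gives a color $k=f_{l,a}(Q)$ such that $\hat T_l(Q'\times\Vcal)$ lies within $Cu^\beta$ of $\Mcal_k$, both for $Q'=Q$ and for all $Q'$ adjacent to $Q$. Applying \eqref{eq:transfer} to the image of the volume measure under $\hat T_l$ gives
\begin{equation}\label{eq:contact}
\Vol\,\hat T_l^{-1}\left(Z(Cu^\beta)\right)\le Cu^\gamma .
\end{equation}
If $Q$ belongs to a boundary edge, then $Q\times\Vcal$ is contained in this set. Hence $f_{l,a}$ has at most $C_1u^{\gamma-p}$ boundary edges.

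The \emph{address} of $x$ consists of $\hat l(x)$, the first chart whose cells cover $\hat\phi(x)$, and the cell of that chart containing $\hat\phi(x)$. If the color at the address of $X$ differs from $Y$, then $X\in Z(Cu^\beta)$. This has probability at most $Cu^\gamma$. If $X$ has address $(l,a,Q)$, it lies within $Cu$ of $\hat T_l(Q\times\Vcal)$, a set covered by $Cu^{p-d}$ balls of radius $Cu$. By \eqref{eq:vol}, each address has probability at most $Cu^p$. Consequently, after any $m'$ cells are recolored,
\begin{equation}\label{eq:recolor}
\PP(\text{the color at the address of }X\text{ is not }Y)\le C(u^\gamma+m'u^p).
\end{equation}

\paragraph{Step 3: dimension $K$} Let $\gamma>1$, and take $u=h$ and $b=C_1h^{\gamma-p}$. By Lemma~\ref{lm:grid}, $f_{l,a}$ equals a constant $k_{l,a}$ outside cells of total volume at most
$$
Ch^pb^{p/(p-1)}\le Ch^{p(\gamma-1)/(p-1)}=o(1).
$$
If overlapping charts had $k_{l,a}\ne k_{l,a'}$, the set in \eqref{eq:contact} would have volume at least $c-o(1)$, which is impossible. So $k_{l,a}=k_l$ for all $a$, and \eqref{eq:recolor} gives
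$$
\PP\left(k_{\hat l(X)}\ne Y\right)\le C\left(h^\gamma+h^{p(\gamma-1)/(p-1)}\right)\le C\Phi_p(n/\log n,1).
$$
Every class has weight at least $1/\Lambda$, so $l\mapsto k_l$ is a permutation. The representation $\hat\Theta=e_{\hat l}$ with the probe $v_l=H(k_l)$ has $\Ecal(\hat\Theta)\le C\Phi_p(n/\log n,1)$. For $\gamma\le1$ this last bound is trivial. Padding with zeros proves the claim for $K\le S\le C_2\log n$, for any fixed $C_2$.

\paragraph{Step 4: larger dimension} Let $S>C_2\log n$ and $s=\lfloor S/(KA2^pJ)\rfloor$. Take $C_2$ so large that $s\ge\max\{1,3C_1\}$; then $s\asymp S/\log n$. Let $\hat\Theta(x)$ have one block of coordinates for each pair $(l,a)$. If $x$ has address $(l,a,Q)$ at scale $h$, put $\Psi(Q)$ in block $(l,a)$ and zero elsewhere.

A coloring of cells of any side $u\ge h$ with at most $s$ boundary edges has at most $s$ mixed cubes in each generation, since each mixed cube contains a boundary edge. Composing with $H$ creates no new boundary edges. By Lemma~\ref{lm:feature}, it therefore suffices to find such colorings for which \eqref{eq:recolor} is small.

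If $\gamma<1$, use $f_{l,a}$ at the least dyadic scale $u\ge h$ with $C_1u^{\gamma-p}\le s$. The error is at most $Cu^\gamma\le C(h^\gamma+s^{-\gamma/(p-\gamma)})$.

If $\gamma\ge1$, take $u=h$ and $b=C_1h^{\gamma-p}$. Let $M\ge1$ be the least power of two with $3bM^{1-p}\le s$. We have $M\le1/h$, because $3bh^{p-1}\le3C_1\le s$. If $M=1$, keep $f_{l,a}$. Otherwise $M\le C(b/s)^{1/(p-1)}$, and we use the block coloring of Lemma~\ref{lm:grid}, which recolors at most $3Mb$ cells. In either case \eqref{eq:recolor} is at most
$$
C\left(h^\gamma+s^{-1/(p-1)}h^{p(\gamma-1)/(p-1)}\right).
$$
For every $\gamma$, the error is thus at most $C\Phi_p(n/\log n,S/\log n)$. \qed

\subsection{Proof for the Lower Bounds in Theorems~\ref{thm:lower} and \ref{thm:ssl}}
Write latent points as $x\in\TT^d$, where $\TT=\RR/\mathbb Z$. Thus $\phi=(x_1,\dots,x_p)$, and the $i$th latent fiber is $\{\phi_i\}\times\TT^{d-p}$. We construct two classes, labeled $y=\pm1$.

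\paragraph{Step 1: bumps} The parameters are $q\in\{p,d\}$, a length $\ell\le1/2$, and a small $h$ such that $1/h$ is an even integer. Fix smooth functions $\chi,\theta:\RR\to[0,1]$. The first equals $1$ on $[-1/2,1/2]$ and $0$ outside $(-3/4,3/4)$. The second equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For an interval $I=(a,a+\lambda)$ with $\lambda\ge h$, let
$$
\zeta_I(t)=\left(\frac{(t-a)(a+\lambda-t)}{\lambda^2}\right)^{\beta}\theta\Big(\frac{t-a}{h}\Big)\,\theta\Big(\frac{a+\lambda-t}{h}\Big).
$$
This function is smooth, takes values in $[0,1]$ and has compact support in $I$. The Leibniz rule gives $|\zeta_I^{(i)}|\le C\lambda^{-i}$ for $i\le\beta$. Also $\zeta_I(t)\ge(\dist(t,I^c)/2\lambda)^\beta$ whenever $\dist(t,I^c)\ge h$.

We use three kinds of vector-valued bumps $g_Q$ on $\TT^d$. Different kinds occupy different coordinates.
\begin{itemize}
\item For $z\in(\mathbb Z/h^{-1}\mathbb Z)^q$, a \emph{floor bump} $h^\beta\prod_{j\le q}\chi(x_j/h-z_j)$, extended periodically. It is placed in one of $2^q$ coordinates according to $z\bmod2$.
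\item One \emph{outer bump} $(\zeta_{(\ell,1)}(x_1),\dots,\zeta_{(\ell,1)}(x_q))$.
\item In Step 5 only, \emph{room bumps}. There $q=p$, $\ell=M\rho$ for an integer $M$, and $\tau:=10h\log n\le\rho/4$. Put $I_i=(i\rho+\tau,(i+1)\rho-\tau)$ for $0\le i<M$. Each room $I_{i_1}\times\dots\times I_{i_p}\times\TT^{d-p}$ carries the bump $\rho^\beta\prod_{j\le p}\zeta_{I_{i_j}}(x_j)$. All room bumps share one coordinate.
\end{itemize}
For signs $\sigma=(\sigma_Q)$, let $g_\sigma=\sum_Q\sigma_Qg_Q$, and let $g=\sum_Qg_Q$. Bumps sharing a coordinate have disjoint supports. Hence $\|g_\sigma\|=\|g\|\ge h^\beta$ everywhere.

\paragraph{Step 2: isometric embeddings} Each coordinate of $g$ has the form $\lambda^\beta\prod_{j\le d}a_j(x_j)$, with $\lambda\in\{h,\rho,1\}$, $0\le a_j\le1$ and $|a_j^{(i)}|\le C\lambda^{-i}$ for $i\le\beta$. It is the first coordinate of
$$
G(x)=\lambda^\beta A_1(x_1)\otimes\dots\otimes A_d(x_d),\qquad A_j=\Big(a_j,\sqrt{2-a_j^2}\Big).
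$$
We have $\|G\|_{C^\beta}\le C$. Since $\|A_j\|^2=2$ and $A_j\perp A_j'$, the map $G$ pulls the Euclidean metric back to $2^{d-1}\lambda^{2\beta}\sum_j\|A_j'(x_j)\|^2dx_j^2$.

Let $F$ list the other $2^d-1$ coordinates of every such $G$, together with $(\cos2\pi x_j,\sin2\pi x_j)$ for $j\le d$. Define
$$
T_y(x)=\left(F(x),\ y\,g_\sigma(x)\right),\qquad y=\pm1 .
$$
These maps are $C^\infty$ and satisfy Assumption~\ref{ap:main}.1. Each coordinate of $yg_\sigma$ agrees locally, up to sign, with that of $g$. So the induced metric does not depend on $y$ or $\sigma$, and it has the form $\sum_j\omega_j(x_j)^2dx_j^2$ with $1\le\omega_j\le C$. Thus $T_y$ is an isometric embedding of a product of circles.

Draw the $x_j$ independently with densities proportional to $\omega_j$. This is the uniform distribution for that metric. If $K>2$, take as the other classes translates of $(F,0)$ by $1,\dots,K-2$ along a new axis. Give all classes equal weight.

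The classes are disjoint, because
$$
\|T_y(x)-T_{-y}(x')\|\ge\max\left\{c\dist(x,x'),\ 2\|g(x)\|-C\dist(x,x')\right\}\ge c\|g(x)\| .
$$
Let $\Omega_u=\{x:\|g(x)\|<(u/2^q)^\beta\}$, which is empty for $u<h$. By the last display, Assumption~\ref{ap:main}.3 will follow from
\begin{equation}\label{eq:goal}
\Vol\Omega_u\le Cu^\gamma,\qquad h\le u\le1 .
\end{equation}
On $\Omega_u$, the outer bump forces each of $x_1,\dots,x_q$ to lie within $u$ of $[0,\ell]$. Hence
\begin{equation}\label{eq:outer}
\Vol\Omega_u\le(\ell+2u)^q .
\end{equation}

\paragraph{Step 3: undetermined signs force errors} Give $\sigma$ the uniform prior. Condition on the latent positions of the samples, and on which samples belong to which of the added classes. Join two bumps if some latent fiber meets both supports. Also join each room bump to every bump whose support meets its room. We claim the following.

\emph{Let $R_1,\dots,R_B\subset\TT^d$ be disjoint sets of volume at least $V$, with $B\ge40S$. Suppose all bumps that are nonzero somewhere on $R_b$ belong to one connected component, and these components are distinct. Then every $S$-dimensional method has conditional expected error at least $cBV$.}

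The observation of sample $i$, including its augmentation law, is determined by the products $Y_i\sigma_Q$ over the bumps whose supports meet its latent fiber. These bumps lie in one component. Flip all signs in a component, together with the labels $Y_i=\pm1$ of the samples attached to it. This preserves the data and the uniform law of the signs and labels.

Condition further on the orbit under these flips, and fix a representative $\sigma^0$. Then $\hat\Theta$ is fixed, and $g_\sigma=\xi_bg_{\sigma^0}$ on $R_b$, where $\xi_1,\dots,\xi_B$ are independent uniform signs. For $x\in R_b$, the point $z(x)=(F(x),g_{\sigma^0}(x))$ equals $T_{\xi_b}(x)$. Take $H(y)=y$, and let $U_b$ be independent and uniform on $R_b$. Then
$$
\Ecal(\hat\Theta)\ge cV\,\EE_U\inf_v\sum_{b=1}^B\bI\left(\sign\big(v^T\hat\Theta(z(U_b))\big)\ne\xi_b\right).
$$
For fixed $U$, Sauer's lemma allows at most $(eB/S)^S$ sign patterns. The maximal inequality for Rademacher sums shows that the mean of the infimum over $\xi$ is at least
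$$
\frac B2-\frac12\sqrt{2BS\log(eB/S)}\ge\frac B4 .
$$
This proves the claim.

\paragraph{Step 4: the term $n^{-\gamma/p}$} Use no rooms. Take $q=d$, $h\in[c_0n^{-1/p}/2,\,c_0n^{-1/p}]$ and $\ell=h^{\gamma/d}$, where $c_0$ is a small constant. Since $\gamma<d$, \eqref{eq:outer} implies \eqref{eq:goal}.

The cube $[0,\ell]^d$ contains $B_0\ge ch^{\gamma-d}$ cubes of the form $hz+[-h/4,h/4]^d$. On each of them, only the floor bump indexed by $z$ is nonzero. The support of that bump meets a latent fiber with probability at most $Cnh^p\le1/4$. So, with probability at least $1/2$, at least $B_0/2$ of these bumps are isolated vertices. For small $c_0$, we have $B_0/2\ge40n^{(d-\gamma)/p}\ge40S$. Step 3 gives a risk of at least $cB_0h^d\ge cn^{-\gamma/p}$.

\paragraph{Step 5: the isoperimetric term} Take $q=p$ and $B=M^p$ rooms, where $M=\lceil(40S)^{1/p}\rceil$. Let $h\le c_0n^{-1/p}$. We measure distances in the maximum norm on $\TT^p$.

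Each room is at distance at least $\tau$ from the other rooms and from the support of the outer bump. The support of a floor bump has diameter less than $2h$. So if two room bumps lie in one component, a chain of latent samples with steps at most $2h$ spans a distance of at least $\tau-4h$. After erasing loops, this chain has at least $5\log n-2\ge\lceil2\log n\rceil$ steps and visits distinct samples. For small $c_0$, the expected number of such chains with $\lceil2\log n\rceil$ steps is at most
$$
n(Cnh^p)^{\lceil2\log n\rceil}\le1/n .
$$
Hence, with probability at least $1-1/n$, Step 3 applies to the rooms with $V=(\rho/2)^p$. The risk is then at least $c\ell^p$, provided \eqref{eq:goal} holds.

Let $h\le u\le\rho$. The part of $\Omega_u$ that is outside the rooms, or within $h$ of the boundary of a room, has volume at most $C\ell^p(\tau+u)/\rho$. At any other point of $\Omega_u$, let $t_j$ be the distance from $x_j$ to the nearer end of its interval. The room bump forces $\prod_j(t_j/\rho)<u/\rho$. The subset of $[0,1]^p$ on which the product of the coordinates is below $s$ has volume at most $Cs\log^{p-1}(e/s)$. Therefore
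\begin{equation}\label{eq:rooms}
\Vol\Omega_u\le C\ell^p\left(\frac\tau\rho+\frac u\rho\log^{p-1}\frac{e\rho}{u}\right),\qquad h\le u\le\rho .
\end{equation}
For $u\ge\rho$, \eqref{eq:goal} follows from \eqref{eq:outer} as soon as $\ell^p\le\rho^\gamma$ and $\gamma\le p$. It remains to choose $\rho$ and $h$.

If $\gamma<1$, take $\rho=B^{-1/(p-\gamma)}/2$. Then $\ell\le1/2$ and $\ell^p=B\rho^p\le\rho^\gamma$. Choose $h$ so small that, in addition, $\tau/\rho\le\min\{1/4,(h/\rho)^\gamma\}$. The bracket in \eqref{eq:rooms} is at most $C(u/\rho)^\gamma$, so \eqref{eq:goal} holds. The risk is at least $c\ell^p\ge cS^{-\gamma/(p-\gamma)}$.

If $\gamma\ge1$, take $h$ as in Step 4 and $\rho=(h^{\gamma-1}/B)^{1/(p-1)}/\log n$. Then $\ell\le1/\log n$ and
$$
\ell^p=\rho h^{\gamma-1}(\log n)^{1-p}\asymp(\log n)^{-p}\left(Sn^{\gamma-1}\right)^{-1/(p-1)} .
$$
If $\rho<4\tau$, this quantity is at most $40h^\gamma$, and Step 4 already gives the bound. Otherwise $\rho>h$, which implies $\gamma<p$ and $\ell^p\le\rho^\gamma$. The right side of \eqref{eq:rooms} is at most $Cuh^{\gamma-1}\le Cu^\gamma$. So \eqref{eq:goal} holds, and the risk is at least $c\ell^p$.

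The larger of the bounds from Steps 4 and 5 gives the theorems. \qed

\subsection{Proof for Theorem~\ref{thm:cut}}

\paragraph{Step 1: the sample and the weights} Use cells of dyadic side comparable to $r$. Choose them so small that $\|T_k(\phi,\psi)-T_k(\phi',\psi)\|\le r/2$ whenever $\phi,\phi'$ lie in the same or adjacent cells. By Chernoff bounds and the choice of $t_0$, the following hold with probability at least $1-n^{-\alpha}$:
\begin{itemize}
\item each cell contains between $cnr^p$ and $Cnr^p$ latent samples of each class;
\item each seed contains at least $cn$ samples;
\item each class has a sample at distance more than $t_0$ from all other manifolds.
\end{itemize}
For any $x$, we have $\nu_i(B(x,4r))\le Cr^{d-p}$, and this mass is nonzero for at most $Cnr^p$ indices $i$. So $\bar\nu=n^{-1}\sum_i\nu_i$ satisfies $\sup_x\bar\nu(B(x,4r))\le Cr^d$. Conversely, if $x=T_{Y_i}(\phi,\psi)$ with $\phi$ in the cell of $\phi_i$ or an adjacent one, then
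\begin{equation}\label{eq:vote}
\nu_i(B(x,r))\ge cr^{d-p}.
\end{equation}
Hence $\bar W_{i,j}\ge cr^{d-p}$ for samples of one class in the same or adjacent cells.

\paragraph{Step 2: the cut is small} The true labeling is feasible for the seeds centered at the $K$ samples in the third item. By \eqref{eq:transfer},
$$
\Cut(\hat f)\le2\Cut(Y)\le2n^2\,\bar\nu(Z(r))\sup_x\bar\nu(B(x,r))\le Cn^2r^{\alpha+d}.
$$

\paragraph{Step 3: a small cut is nearly constant on each class} Fix a class $k$ and a chart, and consider only the samples of that class in that chart. By Steps 1 and 2, at most $Cn^2r^{\alpha+p}$ pairs in the same or adjacent cells have different values of $\hat f$.

Color each cell by the value of $\hat f$ at one of its samples, chosen uniformly and independently. The expected number of boundary edges is at most $Cr^{\alpha-p}$. The expected number of samples that disagree with the color of their cell is at most $Cnr^\alpha$. Some choice satisfies both bounds up to a factor three. By Lemma~\ref{lm:grid}, $\hat f$ takes a single value on all but $Cn\eta$ of these samples, where
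$$
\eta=r^{p(\alpha-1)/(p-1)}+r^\alpha=o(1).
$$
Overlapping charts share at least $cn$ samples of class $k$, so this value $\varsigma(k)$ is the same in all charts. Each label is carried by a seed with at least $cn$ samples. So $\varsigma$ is onto, and is therefore a permutation.

\paragraph{Step 4: a new point} Call sample $i$ wrong if $\hat f(i)\ne\varsigma(Y_i)$. There are at most $Cn\eta$ wrong samples. If $X\notin Z(r)$, only samples of class $Y$ contribute to the vote at $X$, and the total vote is at least $cnr^d$ by \eqref{eq:vote}. If in addition $\hat l(X)\ne\varsigma(Y)$, at least half of this total comes from wrong samples. By \eqref{eq:vol}, each sample has expected vote $\EE\,\nu_i(B(X,r))\le Cr^d$. Markov's inequality gives
$$
\PP\left(\hat l(X)\ne\varsigma(Y)\right)\le\pi(Z(r))+C\eta\le C\eta .
$$
The probe $v_{\varsigma(k)}=H(k)$ shows that this probability bounds $\Ecal(\hat\Theta)$. \qed

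\subsection{Proof for Theorem~\ref{thm:down}}
Let $m_l^\pm$ count the labeled samples with $\hat l(X)=l$ and $H(Y)=\pm1$. A gradient step acts on coordinate $l$ by
$$
v_l\mapsto v_l+\frac{m_l^+}{m(1+e^{v_l})}-\frac{m_l^-}{m(1+e^{-v_l})}.
$$
This map is increasing, so the iterates from zero are monotone and have the sign of $m_l^+-m_l^-$. For $l=\varsigma(k)$, the quantity $H(k)(m_l^+-m_l^-)$ is a sum of $m$ independent variables in $[-1,1]$. Each has mean at least $w_k-2\eta\ge1/(2\Lambda)$. By Hoeffding's inequality, all $K$ sums are positive with the stated probability. The classifier is then correct whenever $\hat l(X)=\varsigma(Y)$. \qed

\subsection{Proof for Theorem~\ref{thm:sphere}}
We use the following consequence of Theorems 2.4(1) and 2.6(1) of Calder and Garc\'ia Trillos (2022). Draw $N$ uniform points from a closed connected orientable smooth submanifold of dimension $q\ge2$, with uniform density $\varrho$. Use weights $\eta(\|x-x'\|/r)$, where $\eta$ is nonincreasing, Lipschitz on $[0,1]$, positive on $[0,1)$ and zero beyond $1$. Suppose $r\to0$ and $Nr^q\gg\log N$. Then, for fixed $j$, the $j$th eigenvalue of the graph Laplacian divided by $Nr^{q+2}$ converges in probability to $\frac12\varrho\int y_1^2\eta(\|y\|)dy$ times the $j$th Laplace--Beltrami eigenvalue. Each corresponding normalized eigenvector is within $o_P(1)$, in the empirical $L^2$ norm, of a normalized eigenfunction for that eigenvalue.

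Write $X_i=(\phi_i,\psi_i)\in\mathbb S^2\times\RR^4$ and $\langle U,U'\rangle_n=n^{-1}\sum_iU_iU_i'$.

\paragraph{Step 1: the classical Laplacian} Deleting the edges between classes can only lower the eigenvalues of $L$. The cited result, applied to each class, gives $\lambda_3(L)\ge cnr^7$ with probability tending to one. Put $t=2\sqrt r$ and
$$
U_i=Y_i\min\left\{1,\ (\|\psi_i\|/t-1)_+\right\}.
$$
Then $\|U-Y\|_n=o_P(1)$. By \eqref{eq:sphere}, $U$ vanishes at both ends of every edge between classes. An edge within a class contributes at most $(r/t)^2$ to $U^TLU$, and contributes only if one end has $\|\psi\|\le2t$. Hence
$$
\EE\,U^TLU\le Cn^2t^3r^5(r/t)^2=Cn^2r^7t .
$$
The squared $\|\cdot\|_n$-distance from $U$ to the span of the first two eigenvectors is at most $U^TLU/(n\lambda_3(L))=O_P(t)$. This proves the first part.

\paragraph{Step 2: the AIML energy within classes} Let $t_{i,j}=(r^2-\|\phi_i-\phi_j\|^2)_+^{1/2}$. The volume of a spherical cap and \eqref{eq:sphere} give, for a constant $c_1>0$,
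$$
\bar W_{i,j}=c_1(1+O(r^2))\,t_{i,j}^3\quad\text{if }Y_i=Y_j,\qquad \bar W_{i,j}\asymp t_{i,j}^{9/2}\quad\text{if }Y_i\ne Y_j .
$$
Split $b(U)=U^T\bar LU/(n^2r^7)$ into its within-class part $b_W$ and its cross-class part $b_C$.

Let $\theta_1,\theta_2,\dots$ be orthonormal spherical harmonics, ordered by degree and identified with the vectors $(\theta_j(\phi_i))_i$. Then $b_W(\theta_j)\to\mu_j$ in probability, where $\mu_j$ is a fixed positive multiple of the eigenvalue of $\theta_j$. Indeed, the mean converges by Taylor's formula, and the variance of this $U$-statistic is $O(n^{-1}+n^{-2}r^{-2})$. Also $\EE\,b_C(\theta_j)=O(r^{3/2})$.

Since the span contains the zero vector, $\Ecal_S(\bar L)\le1/2+o_P(1)$. For the reverse inequality we may increase $S$, so assume $\mu_S<\mu_{S+1}$. Let $U^1,\dots,U^S$ be the first eigenvectors of $\bar L$, orthonormal for $\langle\cdot,\cdot\rangle_n$. The $\theta_j$ are asymptotically orthonormal, so Ky Fan's principle gives
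\begin{equation}\label{eq:fan}
\sum_{s\le S}b(U^s)\le\sum_{j\le S}\mu_j+o_P(1).
\end{equation}

Apply the cited result to the points $\phi_i$ of each class, with $\eta(t)=(1-t^2)_+^{3/2}$. It shows that $b_W$ is, up to a factor $1+O(r^2)$, a quadratic form whose eigenvalues converge to $\mu_1,\mu_1,\mu_2,\mu_2,\dots$. The associated eigenspaces are asymptotically spanned by the vectors $\theta_j$ and $Y\theta_j$. Hence, uniformly over $\|U\|_n=1$,
\begin{equation}\label{eq:form}
b_W(U)\ge\mu_{S+1}-\sum_{j\le S}(\mu_{S+1}-\mu_j)\left(\langle U,\theta_j\rangle_n^2+\langle U,Y\theta_j\rangle_n^2\right)-o_P(1).
\end{equation}

\paragraph{Step 3: the cross-class energy removes the label} Partition $\mathbb S^2$ into sets $Q$ of diameter at most $r/2$ and normalized area $|Q|\ge cr^2$, and pick $\phi_Q\in Q$. Since $nr^2\gg\log n$, each $Q$ contains $(1+o_P(1))n|Q|/2$ samples of each class, uniformly in $Q$. Let $U_Q^\pm$ be the mean of $U$ over the samples of class $\pm1$ in $Q$. Cross-class weights inside $Q$ are at least $cr^{9/2}$. So, with probability tending to one, Jensen's inequality gives
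$$
b_C(U)\ge cr^{-1/2}\sum_Q|Q|\,(U_Q^+-U_Q^-)^2\qquad\text{for all }U .
$$
Moreover, uniformly over $\|U\|_n=1$,
$$
\langle U,Y\theta_j\rangle_n=\frac12\sum_Q|Q|\,\theta_j(\phi_Q)(U_Q^+-U_Q^-)+o_P(1).
$$
By \eqref{eq:fan}, $b_C(U^s)=O_P(1)$. It follows that $\langle U^s,Y\theta_j\rangle_n=o_P(1)$ for all $s,j\le S$.

Let $\Pi$ be the orthogonal projection onto the span of $U^1,\dots,U^S$. Summing \eqref{eq:form} over these vectors and comparing with \eqref{eq:fan} gives
$$
\sum_{j\le S}(\mu_{S+1}-\mu_j)\left(1-\|\Pi\theta_j\|_n^2\right)\le o_P(1).
$$
So $\|\theta_j-\Pi\theta_j\|_n=o_P(1)$ for every $j\le S$. Both spans have dimension $S$. Therefore every unit vector $U$ in the range of $\Pi$ is uniformly within $o_P(1)$ of $(f(\phi_i))_i$, for some $f$ of unit norm in the span of $\theta_1,\dots,\theta_S$.

\paragraph{Step 4: from vectors to signs} Each such $f$ is a polynomial that is not identically zero on $\mathbb S^2$, so its zero set has area zero. By compactness, $\sup_f|\{|f|\le\epsilon\}|\to0$ as $\epsilon\to0$. The events $\{|f(\phi)|\le\epsilon\}$ and $\{\sign f(\phi)\ne Y\}$ form Vapnik--Chervonenkis classes, so their empirical frequencies converge uniformly. Consequently, uniformly in $U$, we have $\sign U_i=\sign f(\phi_i)$ for all but $o_P(n)$ samples. Since $Y$ is independent of $\phi$, the latter signs are wrong on $n/2+o_P(n)$ samples. This proves the second part. \qed

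\end{appendices}
\end{document}
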